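\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbf Z}
\newcommand{\f}{\mathbf f}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\tb}{\tilde\beta}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tK}{\tilde K}

\title{A short proof for randomized selection of variables\\
in sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the theorem of Bickel, Ritov and Tsybakov on pruning a
regression estimator by random deletion of its coordinates. We show that
each deletion subtracts a multiple of one centered random basis vector.
The theorem follows from this identity in a few lines, without any
covariance calculation. Its clause on large coordinates is false as
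printed, and we prove that clause with the best possible threshold. We
also find the optimal constant in the bound on the prediction loss.
\end{abstract}

\section{Introduction}

Let $\Z\in\R^{n\times p}$ be a design matrix whose columns have length
one in the empirical norm $\|\mathbf y\|^2=n^{-1}\sum_{i=1}^n y_i^2$.
Equivalently, $\Z'\Z/n$ has unit diagonal. Suppose that some method, the
LASSO for instance, has produced an estimator $\tb\in\R^p$ with $\tK$
non-zero coordinates, and that we can afford only $K<\tK$ of them. We
would like to remove the surplus at a small cost in prediction, and
without disturbing the large coefficients.

Bickel, Ritov and Tsybakov (2008), henceforth BRT, do this by repeating
the following step. It turns a vector $b$ whose support $\mathcal I$ has
$j+1\ge2$ elements into a vector $b^*$ with $j$ non-zero coordinates.
\begin{enumerate}
\item[(a)] Find the \emph{level} $\tau>0$ for which the numbers
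$p_i=\min\{1,|b_i|/\tau\}$, $i\in\mathcal I$, add up to $j$.
\item[(b)] Draw $i^*\in\mathcal I$, giving probability $1-p_i$ to the
index $i$.
\item[(c)] Put $b^*_i=b_i/p_i$ for $i\in\mathcal I\setminus\{i^*\}$, and
$b^*_i=0$ for all other $i$.
\end{enumerate}
The level exists and is unique, because $\sum p_i$ equals $j+1$ for
$\tau\le\min_{\mathcal I}|b_i|$ and then decreases strictly and
continuously to $0$. Since $p_i\le|b_i|/\tau$,
\begin{equation}\label{level}
\tau\le\|b\|_1/j .
\end{equation}
(In the notation of BRT, $\tau=\|b\|_1/(cj)$ with $c\ge1$.) The pruned
estimator $\hb$ is the result of $\tK-K$ such steps started at $\tb$,
each with a fresh draw.

The main result of BRT, their Theorem 3.1, bounds the prediction loss of
$\hb$ and describes the coordinates that it leaves unchanged. All our
references to its statement and proof are to the arXiv version. That
proof, the only one we know of, computes the covariance matrix of $b^*$,
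bounds a trace by a weighted sum over the coordinates, and estimates this
sum. A separate calculation shows that the $\ell_1$ norm is conserved.
The errors of the steps are then added up.

The procedure has a history in survey sampling. The support of $\hb$ is a
sample drawn by the elimination method of Till\'e (1996), and a single
step occurs in Chao (1982). The description by a level, with
$|b_i|/p_i=\max\{|b_i|,\tau\}$, can be found in Cohen, Duffield, Kaplan,
Lund and Thorup (2008). It is also standard in that field to view a
design as a martingale, or to pass to the complement of the sample, cf.\
Deville and Till\'e (1998), Chauvet and Gerber (2020). Sparsification
through the variance of a random column is Maurey's idea, cf.\ Pisier
(1981). A deterministic relative, which descends through the faces of a
simplex, is used by B\'ar\'any and F\"uredi (1987). We borrow these
points of view, but no result of these papers is assumed.

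Our aim is to replace all the calculations of BRT, apart from the final
summation, by the single identity \eqref{key} below. In Section
\ref{sec:exam} we show by an example that one clause of their statement
has to be amended. Section \ref{sec:rs} contains the theorem and its
proof, followed by a complement that gives the optimal constant. The
examples of Section \ref{sec:examples} show that this constant and the
amended clause cannot be improved.

\section{Large coordinates: an example}\label{sec:exam}

Order the coordinates so that $|\tb_{(1)}|\ge\dots\ge|\tb_{(p)}|$. Part
(ii) of the theorem of BRT asserts that $\hb$ agrees with $\tb$ in the
$k$ largest coordinates whenever
\begin{equation}\label{printed}
|\tb_{(k)}|>\|\tb\|_1/(\tK-1).
\end{equation}
This is correct if only one step is made. The level rises in later steps,
however, and it can overtake such coordinates.

\begin{example}\label{ex:false}
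Let $\tb=(3,3,3,1,1)'$ and $K=2$. Since $3>11/4$, condition
\eqref{printed} holds with $k=3$. But no vector with two non-zero
coordinates can retain three of them. The assertion fails for $k=1$ as
well. The successive levels are $2$, $11/3$ and $11/2$, and whatever the
draws, the non-zero values evolve as
\[
(3,3,3,1,1)\to(3,3,3,2)\to
\bigl(\tfrac{11}3,\tfrac{11}3,\tfrac{11}3\bigr)\to
\bigl(\tfrac{11}2,\tfrac{11}2\bigr).
\]
\end{example}

The right threshold is $\|\tb\|_1/K$. It equals the printed one when
$K=\tK-1$. Example \ref{ex:threshold} shows that no smaller multiple of
$\|\tb\|_1$ works, for any $K$ and $\tK$. This is the only amendment that
we make. Parts (i) and (iii) below are those of BRT, for the same
estimator.

\section{Randomized selection}\label{sec:rs}

The vector $\tb$ is regarded as fixed, and $\E^*$ is the expectation over
all the draws. We write $e_1,\dots,e_p$ for the standard basis of $\R^p$.

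\begin{theorem}\label{th1}
Let $\Z'\Z/n$ have unit diagonal, let $\tb$ have $\tK$ non-zero
coordinates, and let $1\le K<\tK$. Then $\hb$, which has $K$ non-zero
coordinates, satisfies the following.
\begin{itemize}
\item[(i)] For every $\f\in\R^n$, with the convention $1/0=\infty$,
\[
\E^*\|\f-\Z\hb\|^2\le\|\f-\Z\tb\|^2
+\|\tb\|_1^2\left(\frac1{K-1}-\frac1{\tK-1}\right).
\]
\item[(ii)] If $|\tb_{(k)}|\ge\|\tb\|_1/K$, then the $k$ largest
coordinates are unchanged: $\hb_{(l)}=\tb_{(l)}$ for $l=1,\dots,k$.
\item[(iii)] If $\tb_{(k+1)}=0$ and $|\tb_{(k)}|>\|\tb\|_1/(\tK-1)$, then
$\hb$ retains every non-zero coordinate of $\tb$.
\end{itemize}
\end{theorem}

\begin{proof}
Changing the signs of some coordinates and of the matching columns of
$\Z$, we may assume that $\tb\ge0$. All the iterates are then
non-negative.

Consider the step $b\mapsto b^*$ that leaves $j$ coordinates, and let
$\E$ be the expectation over its draw. The rescaled coordinates are
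\[
b_i/p_i=\max\{b_i,\tau\}=b_i+\tau(1-p_i),\qquad i\in\mathcal I .
\]
The one that is deleted equals $\tau$, because $p_{i^*}<1$. As $1-p_i$ is
the probability that $i^*=i$, this says that
\begin{equation}\label{key}
\boxed{\,b^*=b-\tau\,(e_{i^*}-\E e_{i^*}).\,}
\end{equation}
The coordinates of $e_{i^*}-\E e_{i^*}$ sum to zero. Hence every iterate
has $\ell_1$ norm $\|\tb\|_1$, and $\tau\le\|\tb\|_1/j$ by \eqref{level}.
Since $\Z e_{i^*}$ is a unit vector, \eqref{key} also gives
\[
\E\|\f-\Z b^*\|^2-\|\f-\Z b\|^2
=\tau^2\bigl(1-\|\E\,\Z e_{i^*}\|^2\bigr)
\le\frac{\|\tb\|_1^2}{j^2}.
\]
Take $\E^*$, sum over $j=K,\dots,\tK-1$, and use
$j^{-2}\le(j-1)^{-1}-j^{-1}$. This proves (i).

A step alters only the coordinates below its level, and it lifts none of
them above that level. All the levels are at most $\|\tb\|_1/K$, so (ii)
follows.

Finally, (iii) holds vacuously. Its hypothesis forces $k=\tK$, and then
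$\|\tb\|_1>\tK\|\tb\|_1/(\tK-1)$, which is impossible.
\end{proof}

In words, raising the small coordinates to the level $\tau$ adds mass
exactly $\tau$, and the deletion takes the same mass back. The only
randomness in the prediction is one column of $\Z$ multiplied by $\tau$.
This is why the correlations between the columns never have to be
estimated.

It is natural to compare the result with Maurey's randomization, which
makes $K$ independent draws with replacement. Its remainder is
$\|\tb\|_1^2/K$, cf.\ Theorem 3.2 of BRT, and for $\tK$ very large this is
slightly smaller than the remainder in (i). The next theorem, which is
not needed for Theorem \ref{th1}, shows that $\hb$ satisfies Maurey's
bound multiplied by the usual finite population correction. It improves
the remainder in (i) by the factor $(K-1)/K$. It also decides, for every
$\tb$, which coordinates are preserved.

\begin{theorem}\label{th2}
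In the setting of Theorem \ref{th1} the following hold.
\begin{itemize}
\item[(i)] For every $\f\in\R^n$,
\begin{equation}\label{sharp}
\E^*\|\f-\Z\hb\|^2\le\|\f-\Z\tb\|^2
+\frac{\|\tb\|_1^2}{K}\cdot\frac{\tK-K}{\tK-1}.
\end{equation}
\item[(ii)] Let $\tau_K$ solve $\sum_i\min\{1,|\tb_i|/\tau_K\}=K$. If
$\tb_i\ne0$, then, whatever the draws, $\hb_i=\tb_i$ if and only if
$|\tb_i|\ge\tau_K$.
\end{itemize}
\end{theorem}

Part (ii), and the description of the iterates that leads to it, are
known in the sampling setting, cf.\ Section 3 of Cohen et al.\ (2008). We
include the argument for completeness.

\begin{proof}
We may assume that $\tb\ge0$ and, by scaling, that $\|\tb\|_1=1$. Let
$b^j$ be the iterate with $j$ non-zero coordinates, $\chi^j\in\{0,1\}^p$
the indicator of its support, and $\tau_j$ the level of the step that
produces it. For $b^{\tK}=\tb$ let $\tau_{\tK}$ be the smallest non-zero
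coordinate.

The level of a step depends only on the multiset of the current non-zero
values. The step raises the smaller values to the level and deletes one
copy of the level. By induction, the multisets and the levels are not
random. The non-zero coordinates of $b^{j+1}$ are at least $\tau_{j+1}$,
and the one deleted next is less than $\tau_j$. Thus $\tau_{j+1}<\tau_j$,
and consequently
\begin{equation}\label{iter}
b^j_i=\tb_i\quad\text{if }\tb_i\ge\tau_j,\qquad\qquad
b^j_i=\tau_j\chi^j_i\quad\text{if }\tb_i<\tau_j .
\end{equation}
By \eqref{key} we have $\E^*b^j=\tb$, so that
$\E^*\chi^j_i=\min\{1,\tb_i/\tau_j\}$. Summing over $i$, we get
\[
g(1/\tau_j)=j,\qquad\text{where } g(t)=\sum_i\min\{1,t\tb_i\}.
\]
Together with \eqref{iter}, this proves (ii). Since $g$ is
$1$-Lipschitz, it also gives $1/\tau_{j+1}-1/\tau_j\ge1$.

Put $M_j=\Z(b^j-\tb)$ and $V_j=\E^*\|M_j\|^2$. By \eqref{iter},
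$M_j/\tau_j=\Z(\chi^j-\E^*\chi^j)$. Therefore
\[
\frac{M_{j+1}}{\tau_{j+1}}-\frac{M_j}{\tau_j}
=\Bigl(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Bigr)M_{j+1}
-\frac{M_j-M_{j+1}}{\tau_j}
\]
is the unit vector $\Z(\chi^{j+1}-\chi^j)$ minus its mean, and its mean
square is at most $1$. By \eqref{key}, $M_j-M_{j+1}$ has mean zero given
$b^{j+1}$. It is thus uncorrelated with $M_{j+1}$, and its mean square is
$V_j-V_{j+1}$. Using also $1/\tau_j\ge j$, we obtain
\[
1\ge V_{j+1}+j^2(V_j-V_{j+1}),\qquad\text{that is,}\qquad
1-V_j\ge(1-j^{-2})(1-V_{j+1}).
\]
Since $V_{\tK}=0$,
\[
V_K\le1-\prod_{j=K}^{\tK-1}\frac{(j-1)(j+1)}{j^2}
=1-\frac{(K-1)\tK}{K(\tK-1)}=\frac{\tK-K}{K(\tK-1)} .
\]
As $\E^*\hb=\tb$, the left side of \eqref{sharp} equals
$\|\f-\Z\tb\|^2+V_K$, and (i) follows.
\end{proof}

For $K\le\tK/2$, the constant in \eqref{sharp} is the square of the one
in the sharp approximate Carath\'eodory theorem of Tinarrage (2026), in
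dimension $\tK-1$. That theorem asserts the existence of a good average
of $K$ points with equal weights, and is proved by optimization. Here the
weights may be unequal, and the bound concerns the particular random
vector $\hb$.

\section{Examples}\label{sec:examples}

We end with two extremal cases, one for the prediction bound and one for
the threshold.

\begin{example}[The regular simplex]\label{ex:simplex}
Let $p=\tK$, and let the columns of $\Z$ be the vertices of a regular
simplex inscribed in the unit sphere and centered at the origin. The
off-diagonal entries of $\Z'\Z/n$ are then $-1/(\tK-1)$, so that
\[
\|\Z b\|^2=\frac{\tK\sum_ib_i^2-(\sum_ib_i)^2}{\tK-1}.
\]
Take $\tb_i=1/\tK$ for all $i$, and $\f=\Z\tb=0$. The $K$ non-zero
coordinates of $\hb$ all equal $1/K$. Hence
$\|\f-\Z\hb\|^2=(\tK-K)/(K(\tK-1))$, and \eqref{sharp} is an equality.

For $\tK=3$ and $K=2$ this loss is $1/4$, whereas
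$\sum_i\tb_i^2(1-p_i)/p_i=1/6$. So the increase in loss is not in general
bounded by the sum of the variances of the coordinates, as display (3) of
BRT states. The one-step bound that they deduce from that display is
nevertheless correct, as the proof of Theorem \ref{th1} shows.
\end{example}

\begin{example}[The threshold]\label{ex:threshold}
Fix $K<\tK$ and any $a$ with $1/\tK<a<1/K$. Let $\tb$ have one coordinate
equal to $a$ and $\tK-1$ coordinates equal to $(1-a)/(\tK-1)<a$. Then
$\|\tb\|_1=1$ and $\sum_i\min\{1,K\tb_i\}=K$, so $\tau_K=1/K$. By Theorem
\ref{th2}(ii), the largest coordinate $a$ is never preserved. Since $a$
can be arbitrarily close to $1/K$, the factor $1/K$ in Theorem
\ref{th1}(ii) cannot be lowered. In particular, condition \eqref{printed}
is insufficient for every $K<\tK-1$.
\end{example}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em}
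\item B\'ar\'any, I. and F\"uredi, Z. (1987). Computing the volume is
difficult. \emph{Discrete Comput. Geom.}, \textbf{2}, 319--326.

\item Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2008). Hierarchical
selection of variables in sparse high-dimensional regression.
arXiv:0801.1158. A later version appeared in \emph{IMS Collections},
\textbf{6} (2010), 56--69.

\item Chao, M. T. (1982). A general purpose unequal probability sampling
plan. \emph{Biometrika}, \textbf{69}, 653--656.

\item Chauvet, G. and Gerber, M. (2020). Exponential inequalities for
sampling designs. arXiv:2006.16600.

\item Cohen, E., Duffield, N., Kaplan, H., Lund, C., and Thorup, M.
(2008). Stream sampling for variance-optimal estimation of subset sums.
arXiv:0803.0473.

\item Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling
without replacement through a splitting method. \emph{Biometrika},
\textbf{85}, 89--101.

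\item Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de
B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981},
Exp.~5, \'Ecole Polytechnique, Palaiseau.

\item Till\'e, Y. (1996). An elimination procedure for unequal
probability sampling without replacement. \emph{Biometrika},
\textbf{83}, 238--241.

\item Tinarrage, R. (2026). Sharp approximate Carath\'eodory theorem and
application to iterated Delaunay refinement. arXiv:2606.25854.
\end{list}

\end{document}
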